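# Peak Errors of Adaptive Fuzzy Filters at the Largest Admissible Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kumar, Stoll, and Stoll bound the accumulated error of LMS-like fuzzy filters with an error nonlinearity $\phi$, for all learning rates up to an explicit limit. We ask how large a single error can become at that limit. We treat the Euclidean ($p=2$) filter with odd $\phi$ and finitely many regressors. Each update is then a reflection, and the filter is always bounded. For saturating $\phi$, such as tanh, erf, or arctan, we find the exact upper growth exponent of the worst-case peak error in the output amplitude $Y$. The growth is linear if and only if the regressors generate a finite reflection group. Otherwise, the exponent is determined by Diophantine properties of the angles between regressors, and it can double with each additional rule. Take $\phi=\tanh$ and a single-input model with $K\ge2$ rules, sampled on each plateau and at membership value $s$ on each ramp. The peak is $O(Y)$ for $s=1/2$, whereas $\limsup_{Y\to\infty}Y^{-1}\ln(\text{peak})=3\cdot2^{K-2}-2$ for almost every $s$.**

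***Index Terms*—Adaptive filtering, Diophantine approximation, error nonlinearities, peak gain, reflection groups, Sugeno fuzzy models.**

## I. INTRODUCTION

A filter that monitors a technical or medical process must behave well at its worst moment, and not only on average. Deterministic analyses usually control a sum of errors [1]–[3]. Such bounds are compatible with slow parameter drift followed by a large burst [4].

Consider a Sugeno model with $K$ rules and data $y(j)=G_j^T\alpha^*+v_j$. The regressor $G_j=G(x(j),\theta_j)$ lists the normalized firing strengths, so its entries are nonnegative and sum to one. For $p=2$, the algorithm of Kumar, Stoll, and Stoll [1] updates the consequents by

$$\alpha_j=\alpha_{j-1}+\mu_j\,\phi(y(j)-\hat y_j)\,G_j,\qquad \hat y_j=G_j^T\alpha_{j-1},\tag{1}$$

where $\phi$ is continuous and strictly increasing with $\phi(0)=0$. Put $P_\phi(y,\hat y)=\int_y^{\hat y}(\phi(r)-\phi(y))\,dr$. Theorem 1 of [1] bounds a weighted sum of filtering errors whenever

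$$0<\mu_j\le\bar\mu_j=\frac{2P_\phi(y(j),\hat y_j)}{\phi(y(j)-\hat y_j)\,[\phi(y(j))-\phi(\hat y_j)]\,\|G_j\|^2}.\tag{2}$$

No update is made if $y(j)=\hat y_j$. Two of the simulation examples in [1] use the limit rate, and bounded-input bounded-output stability is inferred there from plots of error energies.

The closest pointwise results concern relaxed projections. Block and Levin [5] proved boundedness of the perceptron iteration on finite data, and Amaldi and Hauser [6] quantified their bound. Projections onto finitely many affine subspaces have bounded orbits in any order [7], [8]; see [9], [10] for recent extensions. The theorem of [8] requires relaxation parameters bounded away from $2$. Bauschke and Tung [9, Sec. 5] show that orbits can be unbounded when these parameters approach $2$. For bounded $\phi$, the rate $\bar\mu_j$ produces a relaxation parameter that tends to $2$ as $|\hat y_j|$ grows.

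As far as we know, three questions are therefore unanswered:

1) Is (1) bounded throughout the range (2)?
2) How does its peak error depend on $\phi$?
3) Which features of the membership values govern that error?

We answer them for odd $\phi$ and a finite set of regressors, as arises with quantized inputs and knots. Section II defines an exponent $E$ from the geometry of this set. Section III proves that $E$ is the exact upper growth exponent for saturating $\phi$. Examples, remarks, and the conclusion follow.

## II. THE ALGORITHM AS A SEQUENCE OF REFLECTIONS

Unless stated otherwise, $\phi$ is odd, $|y(j)|\le Y$, and the regressors belong to a finite set $\mathcal G$. Each $g\in\mathcal G$ satisfies $K^{-1/2}\le\|g\|\le1$. Define the centroid

$$m(y,\hat y)=\frac{\int_y^{\hat y}r\,d\phi(r)}{\phi(\hat y)-\phi(y)},\qquad m(y,y)=y.$$

It is continuous, symmetric, and strictly increasing in each argument.

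*Lemma 1:* If $\mu_j=\bar\mu_j$, then

$$G_j^T\alpha_j=2m(y(j),\hat y_j)-\hat y_j.\tag{3}$$

For smaller rates, $G_j^T\alpha_j$ lies between $\hat y_j$ and this value.

*Proof:* Integration by parts gives $P_\phi(y,\hat y)=(\hat y-m(y,\hat y))(\phi(\hat y)-\phi(y))$. Substitute this into (1) and (2). ∎

At the limit rate, the filter thus reflects its parameters in the hyperplane $G_j^T\alpha=m(y(j),\hat y_j)$. Set

$$\gamma=m(-Y,2Y)>0,\qquad \rho=Y/\gamma>1/2.$$

Positivity of $\gamma$ follows from oddness. We call $\phi$ *saturating* if, as $Y\to\infty$,

$$\rho\to\infty\quad\text{and}\quad m(-Y,Y\rho^k)\le\gamma\rho^{o(1)}\ \text{ for each fixed }k>0.\tag{4}$$

Direct integration verifies (4) for tanh, erf, and arctan, with $\rho$ of order $e^{2Y}$, $Ye^{Y^2}$, and $Y$, respectively.

Let $\Pi(Y)$ be the supremum of $\|\alpha_j\|$ over all runs with $\alpha_{-1}=0$, $G_j\in\mathcal G$, $|y(j)|\le Y$, and $\mu_j=\bar\mu_j$. On the span of $\mathcal G$, the norms $\|\alpha\|$ and $\max_g|g^T\alpha|$ are equivalent. Hence $\Pi(Y)$ is, up to constants, the worst a priori filtering error for $\alpha^*=0$ and $|v_j|\le Y$.

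A *flat* is a subspace $V$ spanned by a subset of $\mathcal G$. We write $Q_V$ for the orthogonal projector onto it. The flat is *connected* if it is nonzero and $\mathcal G\cap V$ cannot be split into two nonempty, mutually orthogonal sets. Let $W_V$ be the group generated by the reflections of $V$ in the *mirrors* $g^\perp$, $g\in\mathcal G\cap V$. Let $|w|$ be the least number of these reflections whose product is $w$. For $V=\operatorname{span}\mathcal G$, we write $W$.

If $V$ is a plane and $W_V$ is infinite, define

$$\omega(V)=\sup\{\nu:\ 0<\operatorname{angle}(w)\le|w|^{-\nu}\text{ for infinitely many rotations }w\in W_V\},$$

with angles taken in $[0,\pi]$. Such a group contains a rotation of infinite order, so Dirichlet's theorem gives $1\le\omega(V)\le\infty$. For connected flats, put

$$E(V)=\begin{cases}1,&W_V\text{ finite},\\[2pt] 2-\dfrac1{1+\omega(V)},&W_V\text{ infinite},\ \dim V=2,\\[6pt] 2\max\{E(U):U\subsetneq V\text{ connected}\},&W_V\text{ infinite},\ \dim V\ge3.\end{cases}\tag{5}$$

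Finally, let $E$ be the largest $E(V)$ over all connected flats. Then $1\le E\le2^{K-1}$. Moreover, $E=1$ if $W$ is finite, and $E\ge3/2$ otherwise.

## III. DETERMINISTIC ANALYSIS

### A. Upper Bounds

In Lemmas 2–4, $B\ge\gamma>0$ are arbitrary numbers. Consider a move $\alpha\to\alpha'$ parallel to $n=g/\|g\|$, and write $a=n^T\alpha$, $a'=n^T\alpha'$. We call it a *$(B,\gamma)$-step* if it has one of two types:

- type I: $|a|\le B$ and $|a'|\le B$;
- type II: $-a+\gamma\le a'\le a$, or $a\le a'\le-a-\gamma$.

A type I step raises $\|\alpha\|^2$ by at most $B^2$. A type II step of length $\ell$ lowers it by

$$|a-a'|\,|a+a'|\ge|a|\min(\ell,\gamma).\tag{6}$$

Let $D_V(B,\gamma)$ be the supremum of the increase of $\|\alpha\|^2$ over finite sequences of such steps with regressors in $V$, from any starting point. The component orthogonal to $V$ plays no role, so we work inside $V$.

Suppose that every sequence staying in $\{\|\alpha\|\ge R_0\}$ gains at most $D_0$. Looking at the last visit to $\{\|\alpha\|<R_0\}$ gives

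$$D_V\le R_0^2+B^2+D_0.\tag{7}$$

Constants $C,c,c'$ depend only on $\mathcal G$ and on the fixed exponents in each statement. Facts F1–F3 are stated in the Appendix.

*Lemma 2:* If $W_V$ is finite, then $D_V\le CB^2$.

*Proof:* Let $n_1,\dots,n_d$ be the simple unit roots of a chamber containing the starting point $\alpha$. Let $x$ be the point nearest to $\alpha$ in $\{x:n_i^Tx\ge B\text{ for all }i\}$. Then $x-\alpha=\sum c_in_i$, where $c_i\ge0$ and $n_i^Tx=B$ whenever $c_i>0$.

Adding to $\alpha$ the solution $z$ of $n_i^Tz=B$ gives a feasible point. Hence $\|x-\alpha\|\le CB$, and

$$\|x\|^2-\|\alpha\|^2\le2x^T(x-\alpha)=2B\sum c_i\le CB^2.$$

Let $S$ be the convex hull of the orbit $W_Vx$. For any $u$, F1 gives $u^T\alpha\le(u^+)^T\alpha\le(u^+)^Tx\le\max_{z\in S}u^Tz$. Thus $\alpha\in S$. It remains to show that steps preserve $S$.

A type II step ends on the segment joining a point to its mirror image, so it preserves $S$.

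A positive unit root is a combination of the $n_i$ with nonnegative coefficients whose sum is at least one. Therefore $|n^Tz|\ge B$ for every unit root $n$ and every $z\in W_Vx$. Replacing the $n$-coordinate of such a $z$ by any $a'\in[-B,B]$ gives a point between $z$ and its mirror image. By convexity, this replacement maps all of $S$ into $S$. So type I steps preserve $S$ as well. ∎

The next lemma uses induction on dimension in the spirit of [5], [8]. It charges a fixed loss to each near-reflection.

*Lemma 3:* Let $D$ be the maximum of $B^2$ and the numbers $D_U(2B,\gamma/2)$ over all flats $U\subsetneq V$. Then $D_V(B,\gamma)\le C(D/\gamma)^2$.

*Proof:* Choose $\chi\ge1$ such that $\|Q_U\alpha\|\le\chi\max_{n\in S}|n^T\alpha|$ whenever a set $S$ of normalized regressors spans $U$. Put $t_i=(10\chi)^{-i}$ and $\eta=t_{|\mathcal G|+1}$.

Given $\alpha^0\in V$ of norm $R>0$, some interval $[t_{i+1},t_i)$ with $1\le i\le|\mathcal G|+1$ contains none of the numbers $|n^T\alpha^0|/R$. Let $U$ be spanned by the normals whose values lie below this interval, and put $t=t_i\ge\eta$. Then

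$$\|Q_U\alpha^0\|\le0.1\,tR,\qquad|n^T\alpha^0|\ge tR\quad(n\notin U).\tag{8}$$

In particular, $U\ne V$.

Set $R_0=10D/(\eta\gamma)$. Divide a sequence staying in $\{\|\alpha\|\ge R_0\}$ into epochs as follows. At the start $\alpha^0$ of an epoch, choose $U$ and $t$ as above. Call a step *outer* if its normal is not in $U$. The epoch ends with the outer step that raises the total length of outer steps above $\gamma/4$. Note that $\gamma\le B\le\sqrt D\le0.1\,tR$.

Before this final step, write $\alpha=\beta+z$, where $z$ is the sum of the outer displacements. Let $\ell\le\gamma/4$ be their total length. Shifting both $a$ and $a'$ by at most $\gamma/4$ turns a $(B,\gamma)$-step into a $(2B,\gamma/2)$-step. So $\beta$ performs such steps in $U$, and

$$\|\beta\|^2\le R^2+D,\qquad\|Q_U\beta\|\le0.2\,tR,\qquad\|\beta-\alpha^0\|\le0.3\,tR.$$

By (8), for $n\notin U$ the numbers $n^T\beta$ and $n^T\alpha$ keep the sign of $n^T\alpha^0$. Their moduli are at least $0.7\,tR$ and $0.6\,tR>B$, respectively. Every outer step is therefore of type II and opposes that sign. It follows that $\beta^Tz\le-0.7\,tR\ell$, and so

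$$\|\alpha\|^2\le R^2+D-tR\ell.$$

If the final step has length $\ell'$, then (6) subtracts a further $0.6\,tR\min(\ell',\gamma)$. Since $\ell+\min(\ell',\gamma)\ge\gamma/4$, a complete epoch changes $\|\alpha\|^2$ by at most $D-0.15\,tR\gamma<0$. An incomplete epoch gains at most $D$. Apply (7). ∎

*Lemma 4:* Let $V$ be a plane with $W_V$ infinite, and let $\omega(V)<\nu<\infty$. Then $D_V^{1/2}\le CB(B/\gamma)^{\nu/(1+\nu)}$.

*Proof:* Put $\kappa=B/\gamma$ and $R_0=C_0B\kappa^{\nu/(1+\nu)}$, with $C_0$ large. Consider a sequence staying in $\{\|\alpha\|\ge R_0\}$. Call a step *central* if $|a|\le4B$, and put $H(a)=\min(a^2,B^2)$.

A central step does not increase $\|\alpha\|^2-H(n^T\alpha)$, and it ends with $|a'|\le4B$. All other steps are of type II.

Suppose that a central step with normal $n$ ends at $\alpha$, and that the next central step, with normal $\tilde n$, starts at $\tilde\alpha$. We claim that

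$$\Delta:=\|\alpha\|^2-\|\tilde\alpha\|^2\ge H(n^T\alpha)-H(\tilde n^T\tilde\alpha).\tag{9}$$

This bounds the gain of the whole sequence by $B^2$, so that (7) proves the lemma.

Assume that (9) fails. Then $0\le\Delta<B^2$. With $R=\|\alpha\|$, all intervening states have norm at least $R/2$.

Round each intervening step to the identity if $aa'\ge0$, and to the exact reflection otherwise. The rounding error is $|a|-|a'|$. The step loses at least $|a|(|a|-|a'|)$, and $|a|>4B$. The errors therefore sum to at most $\Delta/(4B)$. Hence

$$\|\tilde\alpha-w\alpha\|\le\Delta/(4B),$$

where $w$ is the product of the reflections used.

Let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $n$ and $w^{-1}\tilde n$. Both vectors have inner product with $\alpha$ of modulus at most $5B$, so

$$\vartheta\le16B/R.\tag{10}$$

Also $|n^T\alpha|-|\tilde n^T\tilde\alpha|\le R\vartheta+\Delta/(4B)$. The function $H$ is nondecreasing and $2B$-Lipschitz in $|a|$. The failure of (9) thus gives $\Delta<2BR\vartheta+\Delta/2$, that is,

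$$\Delta<4BR\vartheta.\tag{11}$$

In particular, $\vartheta>0$.

Next we bound $|w|$. Choose $\eta>0$ so that no point of norm at least $R/2$ is within $2\eta R$ of two different mirrors. Call a step *heavy* if $|a|\ge\eta R$, and *light* otherwise. Let $h$ count the heavy steps rounded to reflections. Each of them loses at least $\eta R\gamma$, so (11) gives $h\le4\kappa\vartheta/\eta$.

After a light step, and until the next heavy reflection, the state stays within $\eta R+B/4\le2\eta R$ of the mirror of that step. Indeed, further steps in that mirror do not increase the distance to it, and steps rounded to the identity have total length at most $B/4$. All light steps in such a stretch therefore use the same mirror. Consequently, $|w|\le2h+1$.

The product of the reflections with normals $n$ and $w^{-1}\tilde n$ is a rotation of angle $2\vartheta$ and length at most $4h+4$. Since $\nu>\omega(V)$,

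$$\vartheta\ge c(h+1)^{-\nu}\ge c\,(1+4\kappa\vartheta/\eta)^{-\nu}.$$

As $\kappa\ge1$, this implies $\vartheta\ge c'\kappa^{-\nu/(1+\nu)}$. For large $C_0$, this contradicts (10). ∎

### B. Lower Bounds

Now $\gamma=m(-Y,2Y)$ again, and the rate is exactly $\bar\mu_j$. Only the regressors and the outputs are chosen. Updates with regressors in a flat $V$ depend only on $Q_V\alpha$ and change only that component. We say that a norm $R$ is *reachable in $V$* if these updates can lead from $0$ to a state of norm at least $R$.

*Lemma 5:* The following moves can be made in finitely many updates.

1) If $|g^T\alpha|<Y$, move parallel to $g$ to any point $\alpha'$ with $|g^T\alpha'|<Y$.
2) Using regressors in $V$, move any $\alpha\in V$ to $0$.
3) If $w\in W_V$, $\alpha\in V$, $\|\alpha\|\le R$, and $R\ge Y$, move to within $2\sqrt K\,|w|\,m(-Y,R)$ of $w\alpha$.

*Proof:* 1) By (3), the possible increments of $\hat y$ fill the interval with endpoints $2(m(\pm Y,\hat y)-\hat y)$. For $\hat y$ in a compact subset of $(-Y,Y)$, this interval contains a fixed neighborhood of zero.

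2) Use $y=0$ and a regressor maximizing $|g^T\alpha|$. By (3), the norm decreases, and the decrease is uniform on compact sets excluding zero. Once $\alpha$ is small, expand it in a basis of regressors and remove the terms one at a time by part 1).

3) If $|\hat y|<Y$, part 1) performs the exact reflection in $g^\perp$. If $|\hat y|\ge Y$, use $y=-Y\operatorname{sign}\hat y$. The result has no larger norm, and it differs from the exact reflection by $2m(-Y,|\hat y|)/\|g\|\le2\sqrt K\,m(-Y,R)$. Reflections are isometries, so the errors add along a word for $w$. ∎

*Lemma 6:* Let $\phi$ be saturating, and let $V$ be a plane with $W_V$ infinite. For $0<\nu<\omega(V)$ and $0<\epsilon<1$, the norm $\frac14Y\rho^{(1-\epsilon)\nu/(1+\nu)}$ is reachable in $V$ along a sequence $Y\to\infty$.

*Proof:* Take rotations $w\in W_V$ with $|w|\to\infty$ and angles $0<\delta\le|w|^{-\nu}$. By continuity of $\rho$, we can choose $Y\to\infty$ with $\rho^{1-\epsilon}=|w|/\delta$. Then

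$$\rho^{(1-\epsilon)\nu/(1+\nu)}\le1/\delta\le\rho.$$

Fix a mirror, and use coordinates $(a,b)$ normal and parallel to it. Put $a_0=Y/2$. Suppose that the state is $(a_0,b)$ with $0\le b\le a_0/(2\delta)$. Its norm is at most $Y\rho$. One of $w^{\pm1}$ maps it to

$$(a_0\cos\delta-b\sin\delta,\ \ b\cos\delta+a_0\sin\delta).$$

For small $\delta$, the first coordinate lies in $[0,a_0]$ and the second is at least $b+a_0\delta/2$.

By Lemma 5 and (4), this rotation can be executed with error at most

$$|w|\gamma\rho^{o(1)}=\delta Y\rho^{-\epsilon+o(1)}\le a_0\delta/4.$$

Afterwards $|a|<Y$, so Lemma 5 restores $a=a_0$ without changing $b$. The cycle increases $b$ by at least $a_0\delta/4$. Start from $(a_0,0)$, which is reachable from $0$, and repeat until $b>Y/(4\delta)$. ∎

*Lemma 7:* Let $\phi$ be saturating. Let $V$ be connected with $\dim V\ge3$ and $W_V$ infinite, and let $U\subsetneq V$ be a flat. Fix $k>0$ and $0<\epsilon<1$. For all large $Y$, if a norm $R'\in[Y/2,Y\rho^k]$ is reachable in $U$, then $R=R'^2/(\gamma\rho^\epsilon)$ is reachable in $V$.

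*Proof:* For large $Y$, we have $2R'\le R\le Y\rho^{2k+1}$. Let $\alpha\in V$ have norm at most $R$. Some rotation of $V$ takes $\alpha$ into $U^\perp$. By F2 and F3, we can approximate it within $R'/(4R)$ by an element $w\in W_V$ of length $O((\ln\rho)^C)$. Thus $\|Q_Uw\alpha\|\le R'/4$.

Lemma 5 and (4) execute $w$ with error at most $\gamma\rho^{\epsilon/2}\le R'/4$. This lowers $\|\alpha\|^2$ by at most

$$2R\gamma\rho^{\epsilon/2}=2R'^2\rho^{-\epsilon/2}\le R'^2/4,$$

and it leaves $\|Q_U\alpha\|\le R'/2$.

Now use only regressors in $U$. Drive $Q_U\alpha$ to zero, which loses at most $R'^2/4$. Then drive it to norm at least $R'$. The complete cycle increases $\|\alpha\|^2$ by at least $R'^2/2$. Repeat until the norm exceeds $R$. ∎

### C. The Growth Exponent

*Theorem 1:* Let $\mathcal G$ be a finite set of fuzzy regressors, and let $\phi$ be odd, continuous, and strictly increasing.

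1) For every $\epsilon>0$ there is $C=C(\mathcal G,\epsilon)$ such that every run of (1) with $G_j\in\mathcal G$, $|y(j)|\le Y$, and rates satisfying (2) obeys

$$\|\alpha_j\|^2\le\|\alpha_{-1}\|^2+\left(CY\rho^{E-1+\epsilon}\right)^2.\tag{12}$$

If $W$ is finite, the power of $\rho$ can be omitted.

2) If $\phi$ is saturating, then

$$\limsup_{Y\to\infty}\frac{\ln(\Pi(Y)/Y)}{\ln\rho(Y)}=E-1.\tag{13}$$

*Proof:* 1) Put $B=4\sqrt K\,Y\ge\gamma$. If $|\hat y_j|\le2Y$, Lemma 1 gives $|G_j^T\alpha_j|\le4Y$, so the update is a type I step. If $\hat y_j>2Y$, then $m(y(j),\hat y_j)\ge\gamma$, so it is a type II step. The case $\hat y_j<-2Y$ is symmetric.

It therefore suffices to prove, for each connected flat $V$, each $\epsilon>0$, and arbitrary $B\ge\gamma>0$, that

$$D_V(B,\gamma)^{1/2}\le C\gamma(B/\gamma)^{E(V)+\epsilon}.$$

Indeed, any flat is an orthogonal sum of connected flats that evolve independently, so its $D$ is at most the sum of theirs.

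We use induction on dimension. Lemma 2 covers finite groups, including all lines, and also gives the last assertion of part 1). Lemma 4 covers planes with $\omega<\infty$. In the remaining cases, Lemma 3 doubles the largest exponent of a proper connected flat, as (5) requires. For a plane with $\omega=\infty$, this gives the value $2$.

2) Part 1) gives the upper bound. For the lower bound, we show that if $V$ is connected and $e<E(V)$, then $\gamma\rho^e$ is reachable in $V$ along a sequence $Y\to\infty$.

The norm $Y/2$ is reachable in every nonzero flat, which settles finite groups. Lemma 6 settles the remaining planes. Otherwise, choose a connected $U\subsetneq V$ with $E(V)=2E(U)$, and let $e'<E(U)$. By induction, $R'=\max(Y/2,\gamma\rho^{e'})$ is reachable in $U$ along some sequence. Lemma 7 reaches $\gamma\rho^{2e'-\epsilon}$ in $V$ along the same sequence. Let $e'\uparrow E(U)$ and $\epsilon\downarrow0$. ∎

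Theorem 1 has four immediate consequences.

1) For bounded disturbances, the filtering error is bounded at every instant, throughout the range (2). Take $Y=\|\alpha^*\|_\infty+\sup_j|v_j|$ in (12).

2) For saturating $\phi$, we have $\Pi(Y)=O(Y)$ if and only if $W$ is finite.

3) For $\phi(e)=e$ and $\phi(e)=e^3$, the number $\rho$ is constant. These filters have linear peak gain for every finite $\mathcal G$.

4) Saturation changes the order of growth. As $Y\to\infty$, the upper limit of $Y^{-1}\ln\Pi$ is $2(E-1)$ for tanh. That of $Y^{-2}\ln\Pi$ is $E-1$ for erf, and that of $\ln\Pi/\ln Y$ is $E$ for arctan.

## IV. EXAMPLES

Consider one input, $K\ge2$ trapezoidal membership functions forming a partition of unity, and fixed knots. Write $u_1,\dots,u_K$ for the coordinate vectors.

### A. First Example

Allow one input value on each plateau and one on each ramp. The regressors are the $u_k$ and

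$$g_k=(1-s)u_k+su_{k+1},\qquad1\le k<K,$$

where $0<s<1$. If $s=1/2$, all the reflections are signed permutations. Hence $W$ is finite, and $\Pi(Y)=O(Y)$.

For general $s$, the connected planes are $\operatorname{span}(u_k,u_{k+1})$ and $\operatorname{span}(g_k,g_{k+1})$. Apart from a right angle in the former, their mirrors determine the angles

$$\psi=\arctan\frac s{1-s},\qquad\psi'=\arccos\frac{s(1-s)}{s^2+(1-s)^2}.$$

If $\psi/\pi$ is irrational, the first plane has $\omega$ equal to the supremum of those $\nu$ for which $\operatorname{dist}(l\psi/\pi,\mathbb Z)\le l^{-\nu}$ for infinitely many $l\in\mathbb N$. The same holds for the second plane with $\psi'$.

When $\psi/\pi$ is irrational, the flats $\operatorname{span}(u_1,\dots,u_k)$, $k\ge2$, are connected and have infinite groups. Therefore

$$3\cdot2^{K-3}\le E\le2^{K-1}.\tag{14}$$

By the Borel–Cantelli lemma, almost every angle has $\omega=1$. Both angles are nonconstant analytic functions of $s$, so $E=3\cdot2^{K-3}$ for almost every $s$. For tanh, this gives

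$$\limsup_{Y\to\infty}Y^{-1}\ln\Pi(Y)=3\cdot2^{K-2}-2.$$

If $\psi/\pi$ is a Liouville number, then $E=2^{K-1}$. The general bound on $E$ is thus attained.

### B. Second Example

Divide each ramp into $N$ equal parts, so that the membership values are the multiples of $1/N$. For $N\le2$, the group $W$ is finite and the peak gain is linear.

For $N\ge3$, the angle $\arctan(1/(N-1))$ is an irrational multiple of $\pi$ [15, Ch. 3], and (14) holds. With five rules and $\phi=\tanh$, passing from halves to thirds changes the worst-case peak from $O(Y)$ to at least $e^{(22-o(1))Y}$ along a sequence of amplitudes.

## V. SOME REMARKS

1) Finiteness of $\mathcal G$ is necessary. An infinite set of fuzzy regressors contains distinct, arbitrarily close vectors $g,g'$. By part 1) of Lemma 5, every point of their span with $|g^T\alpha|<Y$ and $|g'^T\alpha|<Y$ is reachable. The diameters of these parallelograms are unbounded, so $\Pi(Y)=\infty$.

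2) The superlinear growth is a property of the limit rate. Suppose that $\mu_j\le\lambda\bar\mu_j$ with a fixed $\lambda<1$. For $\hat y_j\ge2Y/(1-\lambda)$, Lemma 1 gives $G_j^T\alpha_j\ge-\hat y_j+2Y$. The updates are then $(B,Y)$-steps with $B=O(Y)$, and the gain is linear, in agreement with [8].

3) Boundedness extends to nonodd $\phi$ because firing strengths sum to one. Put $c_0=m(-2Y,2Y)$ and
$$\gamma_0=\min\{m(-Y,2Y)-c_0,\ c_0-m(-2Y,Y)\}>0.$$
By Lemma 1, the vector $\alpha-c_0(1,\dots,1)^T$ performs $(6\sqrt K\,Y,\gamma_0)$-steps, so it stays bounded.

   Without this normalization, boundedness can fail. Suppose that $d\phi$ is a finite measure with a finite positive mean, and take $Y$ so large that $m(Y,-\infty)>0$. Use scalar regressors $\pm1$ and $y=Y$, always choosing the sign that makes $\hat y\le0$. By (3), $|\alpha|$ grows by at least $2m(Y,-\infty)$ at every update.

4) The peaks are worst-case events and develop slowly, since one update adds at most $16KY^2$ to $\|\alpha\|^2$. They are consistent with the cumulative bound of [1] and with its simulations under random noise.

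5) Equation (13) determines an upper limit. We do not claim that the limit exists for every $\mathcal G$, and we do not treat $p>2$.

## VI. CONCLUSION

At its largest admissible learning rate, the Euclidean fuzzy filter of [1] acts by reflections. With odd $\phi$ and finitely many regressors, it remains bounded. For saturating $\phi$, its worst-case peak error has an exact upper growth exponent. The nonlinearity enters through the single quantity $\rho(Y)$, and the membership values enter through the exponent $E$ in (5). Any fixed fractional reduction of the learning rate restores linear gain.

## APPENDIX

### RESULTS ON REFLECTION GROUPS

**F1** [11, Ch. 1]. Let a finite reflection group act on a space $V$ spanned by its roots. Each closed chamber has the form $\{x:n_i^Tx\ge0\text{ for all }i\}$, where the simple unit roots $n_i$ form a basis. Every root is, up to sign, a nonnegative combination of the $n_i$. Every $u\in V$ has an image $u^+$ in the chamber, and $u^+-u$ is a nonnegative combination of the $n_i$.

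**F2** (Eaton and Perlman [12]). An infinite irreducible group generated by orthogonal reflections of $V$ is dense in $O(V)$. The group $W_V$ is irreducible when $V$ is connected, because an invariant subspace either contains a given root or is orthogonal to it.

**F3** (Solovay–Kitaev theorem [13]; see [14] for semisimple groups). Let a finite, inverse-closed set generate a dense subgroup of $SO(d)$, $d\ge3$. There is $C$ such that, for $0<\delta<1/2$, every element of $SO(d)$ is within operator-norm distance $\delta$ of a word of length $O((\ln(1/\delta))^C)$. Lemma 7 applies this to the products of pairs of generating reflections.
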